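\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem*{exam}{Example}
\def\Ex{\mathbb{E}}
\def\Rl{\mathbb{R}}
\def\mX{\mathcal{X}}
\def\mY{\mathcal{Y}}
\def\mH{\mathcal{H}}
\def\mN{\mathcal{N}}
\def\tht{\theta_\star}
\def\eps{\varepsilon}
\def\topr{\to_{\rm p}}
\def\tod{\to_{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{Minimax Monte Carlo estimation in models with intractable norming constants and covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For models with intractable norming constants and covariates we find the local asymptotic minimax risk of estimation from $n$ observations and $m\sim\tau n$ simulations, when the instrumental distributions are chosen adaptively from an arbitrary family. This risk is approached arbitrarily closely by an estimator which swaps observed and simulated responses. The estimator needs no moment condition on importance weights, its asymptotic variance never exceeds that of Monte Carlo maximum likelihood, and its cost is almost linear in $n+m$. In exponential families without covariates, simulating at the true parameter is suboptimal at almost every parameter value unless the family is Gaussian.
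\end{abstract}

\section{Introduction}

Many parametric models, for example Markov random fields, specify densities only up to norming constants which cannot be computed. A standard remedy is Monte Carlo maximum likelihood (MCML) \cite{GT}, in which the constants are replaced by importance sampling estimates. Both the data and the simulations then contribute to the error. Their joint effect was described in \cite{CDMR,SG} for missing data models, and by Miasojedow, Niemiro, Palczewski and Rejchel \cite{MNPR} for models with intractable norming constants and covariates. These results concern particular estimators. We ask how accurate \emph{any} Monte Carlo procedure can be for given numbers of observations and simulations, and how to reach this accuracy.

Let $\mX,\mY$ be Borel subsets of Euclidean spaces, let $\nu$ be a $\sigma$-finite measure on $\mY$, and let
\[
p(y|x,\theta)=\frac{f(y|x,\theta)}{C(x,\theta)},\qquad C(x,\theta)=\int f(y|x,\theta)\,\nu(dy),\qquad \theta\in\Rl^d .
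\]
Denote by $P_\theta$ the law of $(X,Y)$ when $X$ has an unknown distribution $g$ and $Y\sim p(\cdot|X,\theta)$. The data $(X_1,Y_1),\ldots,(X_n,Y_n)$ are i.i.d.\ from $P_{\tht}$. The score is $s_\theta=\nabla\log p(y|x,\theta)$ and the Fisher information is $V(\theta)=\Ex_\theta s_\theta s_\theta^\top$. We omit $\theta$ when $\theta=\tht$. The symbol $\var$ stands for the trace of the covariance matrix.

In \cite{MNPR} all the constants $C(X_i,\theta)$ are estimated from one sample of size $m$ drawn from a density $h>0$. If $m/n\to\tau$, then the asymptotic covariance of MCML on the scale $\sqrt n$ is
\begin{equation}\label{mcml}
V^{-1}\Big(V+\frac W\tau\Big)V^{-1},\qquad W=\Ex_{h}\,\bar\phi\bar\phi^\top,\qquad
\bar\phi(y)=\frac{\Ex_{X\sim g}\nabla p(y|X,\tht)}{h(y)} .
\end{equation}
The proof uses a second moment condition involving the importance weights and several conditions uniform in $x$. The authors note that the best $h$, derived in \cite{MNPR2} for models without covariates, may be hard to sample from. They also show, for the Bernoulli family, that the best instrumental distribution within the model need not be the true one. This leaves two questions: how to use the simulations, and where to simulate when only some distributions are available.

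We begin with the first question. A \emph{design} $Q$ is the law of a pair $(X,Y)$ such that the label $X$ belongs to a set $\mX'$ disjoint from $\mX$ and, given $X=x$, the density of $Y$ is proportional to a known function $h(y|x)\ge0$. A single label gives the scheme of \cite{MNPR}. Put $N=n+m$, draw $(X_i,Y_i)$, $n<i\le N$, independently from $Q$, and write $Z_i=(X_i,Y_i)$. For $x\in\mX'$ set $f(y|x,\theta)=h(y|x)$.

Consider the following Markov chain, started at $(Z_1,\ldots,Z_N)$. Choose a pair of points uniformly at random, say $z=(x,y)$ and $z'=(x',y')$, and swap their responses with probability
\[
\alpha_\theta(z,z')=\frac{f(y'|x,\theta)f(y|x',\theta)}{f(y|x,\theta)f(y'|x',\theta)+f(y'|x,\theta)f(y|x',\theta)} .
\]
No norming constant appears here, not even that of $h$. Let $Y_i(k)$ be the response attached to $X_i$ after $k$ steps, and put
\[
\Psi_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^n\Big[\nabla\log f(Y_i|X_i,\theta)-\frac1t\sum_{k=0}^{t-1}\nabla\log f(Y_i(k)|X_i,\theta)\Big].
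\]
Take a preliminary estimator $\tilde\theta$, rounded to the grid $n^{-1/2}\mathbb Z^d$. Let $\hat J$ be the matrix with columns $\Psi_n(\tilde\theta)-\Psi_n(\tilde\theta+e_j/\sqrt n)$, where $e_1,\ldots,e_d$ is the standard basis. The \emph{swap estimator} is
\[
\hat\theta=\tilde\theta+n^{-1/2}\hat J^{-1}\Psi_n(\tilde\theta),
\]
with $\hat\theta=\tilde\theta$ if this expression is undefined. A step of the chain changes at most two summands, so the update takes $O(t)$ evaluations of $f$ and $\nabla f$. We shall only need $t/N\to\infty$, arbitrarily slowly. For comparison, one evaluation of the Monte Carlo likelihood of \cite{MNPR} involves $nm$ terms.

In Theorem \ref{fixed} we prove that $\sqrt n(\hat\theta-\tht)\tod\mN(0,J^{-1})$, where the symmetric matrix $J=J_Q$ is given by
\begin{equation}\label{J}
v^\top Jv=\inf_b\Big\{\Ex_P\var\big(v^\top s-b(Y)\,\big|\,X\big)+\tau\,\Ex_Q\var\big(b(Y)\,\big|\,X\big)\Big\}
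\end{equation}
and $b$ runs over bounded measurable functions. The matrix $J^{-1}$ is never larger than \eqref{mcml}.

Turning to the second question, let $\mH$ be any family of available instrumental distributions. In Theorem \ref{minimax} we show that the local minimax risk over all procedures which simulate adaptively from $\mH$ is
\begin{equation}\label{R}
R=\sup_{A,B}\Big\{2\tr A-\Ex_P\var\big(As-B(Y)\,\big|\,X\big)-\tau\sup_{h\in\mH}\var_hB\Big\}=\inf_Q\tr J_Q^{-1}.
\end{equation}
Here $A$ is a $d\times d$ matrix, $B:\mY\to\Rl^d$ is bounded and measurable, and $Q$ runs over designs using finitely many members of $\mH$. For exponential families, Theorem \ref{driven} gives a single data-driven procedure whose risk is within $\eps$ of $R$ at every $\tht$.

\begin{exam}
Let $X\sim\mN(0,1)$ and $f(y|x,\theta)=\exp(\theta xy-y^2/2)$. Then $V=1$ and $Y\sim\mN(0,\sigma^2)$ with $\sigma^2=1+\tht^2$. Take $h=\mN(0,\sigma^2)$. The quadratic terms in $b$ in \eqref{J} are diagonal in the Hermite basis, and $\Ex(s|Y)$ is a multiple of $Y^2-\sigma^2$. So it is enough to minimize over $b(y)=\beta y^2$. The variances of the swap estimator and of MCML given by \eqref{J} and \eqref{mcml} are, respectively,
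\[
1+\frac{2\tht^2}{1+\tau\sigma^4}\qquad\text{and}\qquad 1+\frac{2\tht^2}{\tau\sigma^4}.
\]
Putting $\tau=0$ in the first formula, we see that $J^{-1}\le1+2\tht^2$ for every design and every $\tau$. In contrast, if $h=\mN(0,1)$ and $|\tht|\ge1$, then $W=\infty$.
\end{exam}

Let us relate these results to earlier work. To formulate a lower bound we follow \cite{Kong} and regard the dominating measure as unknown. Without covariates and with one label, $J^{-1}$ is the covariance of noise-contrastive estimation \cite{GH}. That method is known to dominate MCML \cite{RC}, and its optimal noise was studied in limiting regimes in \cite{CGH}. Its versions for models with covariates estimate $C(\cdot,\theta)$ nonparametrically \cite{BC} or use separate simulations for every observation \cite{MC}.

Formula \eqref{J} is the efficient information in a density ratio model. Nonparametric maximum likelihood in such models is analysed, under stronger assumptions, in \cite{Gilbert,DNQ}. Removing a base measure by permuting responses goes back to \cite{Kalb}; see \cite{LQ} for a pairwise version. Sei and Yano \cite{SY} prove consistency of the maximizer of a permutation likelihood and compute it by Markov chain Monte Carlo. Averages over all permutations are linearized in \cite{HLP}, assuming a square integrable density ratio and a spectral gap. We need neither assumption, and our chain does not have to mix. Starting it at the data is the idea of contrastive divergence \cite{Hinton}, and our argument resembles the Boltzmann--Gibbs principle for particle systems \cite{BR}. Efficiency bounds for adaptive designs of a different kind appear in \cite{Arm}.

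Unlike \cite{MNPR}, we assume that the model is correctly specified. The model is fixed as $n\to\infty$, and simulations are exact draws. Fixed designs are treated in Section 2 and adaptive ones in Section 3. In Section 4 we show that the phenomenon found in the Bernoulli example of \cite{MNPR} occurs in every regular non-Gaussian exponential family.

\section{Fixed designs}

\begin{thm}\label{fixed}
Let $U$ be an open ball centred at $\tht$ and let $m/n\to\tau\in[0,\infty]$. If $\tau=\infty$, suppose that $h>0$ and put $J=V$. Assume that
\begin{enumerate}
\item for all $x\in\mX$ and $y$, the function $f(y|x,\cdot)$ is positive and continuously differentiable on $U$, and $\int\sup_{\theta\in U}(f+|\nabla f|)\,d\nu<\infty$ for each $x$,
\item $V(\theta)$ is finite and continuous on $U$,
\item $J$ is nonsingular,
\item $\sqrt n(\tilde\theta-\tht)=O_p(1)$ and $t/N\to\infty$.
\end{enumerate}
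Then $\hat J\topr J$ and $\sqrt n(\hat\theta-\tht)\tod\mN(0,J^{-1})$.
\end{thm}

Assumptions 1 and 2 do not involve the design. We discuss assumptions 3 and 4 after the proof.

By \cite[Lemma 7.6 and Theorem 7.2]{vdV}, assumptions 1 and 2 imply differentiability in quadratic mean and local asymptotic normality. Thus, if $\theta_n=\tht+u_n/\sqrt n$ with $u_n$ bounded, then $P_{\theta_n}^n$ and $P^n$ are mutually contiguous, and for every bounded $\varphi$
\begin{equation}\label{shift}
\sqrt n\,(\Ex_{\theta_n}\varphi-\Ex_P\varphi)=\Ex_P(\varphi s^\top)u_n+o(1).
\end{equation}
Moreover, $\sqrt{p_\theta}$ and $s_\theta\sqrt{p_\theta}$ are continuous in $\theta$ as elements of $L^2(g\otimes\nu)$, because they are pointwise continuous and have continuous norms. We refer to this as $L^2$-continuity.

\begin{proof}[Proof of Theorem \ref{fixed}]
We split the score into a part which the chain conserves and a part which it forgets in $O(N)$ steps. We put $s_\theta=0$ for $x\in\mX'$.

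\emph{Step 1: the decomposition.} If $\tau<\infty$, let $\mu=P+\tau Q$ and $\pi=\mu/(1+\tau)$. If $\tau=\infty$, let $\mu=P$ and $\pi=Q$. When $\tau\in\{0,\infty\}$, the functions $\gamma$, $\varphi$, $a$ and $r$ below are set to zero for $x\in\mX'$. For $\gamma\in L^2(\mu)$ define
\begin{align*}
\kappa_\gamma(z,z')&=\alpha(z,z')\big[\gamma(x,y)+\gamma(x',y')-\gamma(x,y')-\gamma(x',y)\big],\\
L\gamma(z)&=\int\kappa_\gamma(z,z')\,\pi(dz').
\end{align*}
Let $Z,Z'$ be independent, each distributed according to a mixture of $P$ and $Q$. A swap with probability $\alpha$ redraws the order of the two responses from its conditional law given $X$, $X'$ and the unordered pair $\{Y,Y'\}$. Hence $\kappa_\gamma(Z,Z')$ equals $\gamma(Z)+\gamma(Z')$ minus its conditional expectation. In particular it has mean zero. Since $\kappa_\gamma$ is symmetric, we also get
\[
\langle\varphi,L\gamma\rangle_\mu=c\int\kappa_\varphi\kappa_\gamma\,d(\mu\otimes\pi),
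\]
with $c=1/2$ for $\tau<\infty$ and $c=1$ for $\tau=\infty$. Therefore $L$ is bounded and self-adjoint on $L^2(\mu)$, and $L\gamma=0$ if and only if $\kappa_\gamma=0$ almost everywhere.

Call a function \emph{additive} if it has the form $a(x)+b(y)$, with $b=0$ in the case $\tau=\infty$. Additive elements of $L^2(\mu)$ clearly belong to $\ker L$. Conversely, let $\tau<\infty$ and suppose that $\kappa_\gamma=0$ almost everywhere for $\mu\otimes P$. Recall that $f>0$ for $x\in\mX$. By Fubini's theorem there is $x_0\in\mX$ such that
\[
\gamma(x,y)-\gamma(x_0,y)=\gamma(x,y')-\gamma(x_0,y')
\]
for $\mu$-almost all $(x,y)$ and $\nu$-almost all $y'$ with $f(y'|x)>0$. So $\gamma$ is additive, with $b=\gamma(x_0,\cdot)$. If $\tau=\infty$, then $\kappa_\gamma=0$ and $h>0$ give $\gamma(x,y)=\gamma(x,y')$ almost everywhere, and again $\gamma$ is additive.

Let $[\,\cdot\,]_k$ be the projection onto the ball of radius $k$ centred at zero. It is odd and 1-Lipschitz, so
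\begin{equation}\label{trunc}
\big|[a]_k+[b]_k\big|\le|a+b| .
\end{equation}
By dominated convergence, additive functions with bounded $a,b$ are dense in $\ker L$.

Let $r$ be the coordinatewise projection of $s$ onto $(\ker L)^\perp$. It has conditional mean zero given $x$. For $\tau<\infty$, minimizing $\|v^\top s-a-b\|_\mu^2$ first over $a$ gives \eqref{J}. For $\tau=\infty$ we have $r=s$. In both cases
\[
J=\int rr^\top d\mu=\Ex_P\,rs^\top .
\]
The range of $L$ is dense in $(\ker L)^\perp$. Hence for every $\eps>0$ there are bounded vector-valued functions $\gamma$ and $\eta$, with $\eta$ additive, such that
\begin{equation}\label{approx}
\|r-L\gamma\|_\mu\le\eps,\qquad\|s-r-\eta\|_\mu\le\eps .
\end{equation}

\emph{Step 2: time averages.} Suppose that the data come from $P_\theta$ and the chain is run with the same $\theta$. Its transition operator $K$ is an average of conditional expectations. So the chain is stationary and reversible, and $0\le K\le I$. For a square integrable function $F$ of the state, let $\bar F$ be its average over times $0,\ldots,t-1$. Let $MF=F-\bar F$, where $F$ is evaluated at time $0$. If $\sigma_F$ is the spectral measure of $F$ on $[0,1]$, then
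\[
\Ex\bar F^2=\frac1{t^2}\sum_{k,l<t}\int\beta^{|k-l|}\sigma_F(d\beta)\le\frac2t\sum_{k<t}\int\beta^k\sigma_F(d\beta)=2\,\Ex F\bar F .
\]
For $F=(I-K)G$ we have $\sigma_F(d\beta)=(1-\beta)^2\sigma_G(d\beta)$. Consequently,
\begin{equation}\label{chain}
\|MF\|_2\le\|F\|_2\ \text{ for all }F,\qquad
\|\bar F\|_2^2\le\frac2t\|G\|_2\|F\|_2\ \text{ for }F=(I-K)G .
\end{equation}

\emph{Step 3: linearization.} Let $\theta_n=\tht+u_n/\sqrt n$ with $u_n$ deterministic and bounded. Write
\[
S_n\varphi=n^{-1/2}\sum_{i=1}^N\big[\varphi(Z_i)-\Ex\varphi(Z_i)\big]
\]
when the expectations are computed under $\theta_n$, and $S_n^\star\varphi$ when they are computed under $\tht$. We claim that, under $\tht$,
\begin{equation}\label{lin}
\Psi_n(\theta_n)=S_n^\star r-Ju_n+o_p(1).
\end{equation}

We work first under $\theta_n$. The chain preserves the covariates and the multiset of responses. Therefore $MS_n\eta=0$. Also $\Psi_n(\theta_n)=MS_ns_{\theta_n}$, because the terms $\nabla\log C(X_i,\theta_n)$ cancel. Define $\kappa^n_\gamma$ and $L_n$ as in Step 1, using $\alpha_{\theta_n}$ and $\pi_n=(nP_{\theta_n}+mQ)/N$. Put
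\[
H_n=\frac{N-1}2(I-K)S_n\gamma=\frac1{N\sqrt n}\sum_{i<j}\kappa^n_\gamma(Z_i,Z_j).
\]
The summands are uniformly bounded and centred. Let $\chi_j(z)=\Ex\kappa^n_\gamma(z,Z_j)$, so that $L_n\gamma=N^{-1}\sum_j\chi_j$. The Hoeffding decomposition reads
\[
\kappa^n_\gamma(Z_i,Z_j)=\chi_j(Z_i)+\chi_i(Z_j)+\delta_{ij},
\]
where the $\delta_{ij}$ are bounded and mutually orthogonal. Thus
\[
H_n-S_nL_n\gamma=\frac1{N\sqrt n}\Big[\sum_{i<j}\delta_{ij}-\sum_i\chi_i(Z_i)\Big]
\]
has $L^2$ norm $O(n^{-1/2})$.

By independence,
\begin{equation}\label{norm}
\|S_n\varphi\|_2^2\le\int|\varphi|^2\,d\Big(P_{\theta_n}+\frac mnQ\Big).
\end{equation}
Since $\pi_n\to\pi$ in total variation and $\alpha_{\theta_n}\to\alpha$, we have $L_n\gamma\to L\gamma$ pointwise and boundedly. Using \eqref{approx}, \eqref{norm} and $L^2$-continuity we obtain
\begin{equation}\label{two}
\|H_n-S_nL\gamma\|_2\to0,\qquad\limsup_n\|S_ns_{\theta_n}-S_n\eta-H_n\|_2\le2\eps .
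\end{equation}
For $\tau=\infty$ the integral with respect to $(m/n)Q$ needs a comment. In that case $s_{\theta_n}$, $\eta$, $\gamma$ and $L\gamma$ vanish for $x\in\mX'$, while $L_n\gamma=O(n/N)$ there. So this integral is $O(mn/N^2)\to0$.

The norms of $H_n$ and $S_n\gamma$ are bounded. Hence the second inequality in \eqref{chain} gives $\|\bar H_n\|_2^2=O(N/t)\to0$. Applying the contraction $M$ in \eqref{two}, we find that under $\theta_n$
\begin{equation}\label{first}
\limsup_n\|\Psi_n(\theta_n)-S_nL\gamma\|_2\le2\eps .
\end{equation}
By \eqref{shift}, $S_nL\gamma=S_n^\star L\gamma-\Ex_P(L\gamma\,s^\top)u_n+o(1)$. Hence under $\tht$
\begin{equation}\label{second}
\limsup_n\|S_nL\gamma-S_n^\star r+Ju_n\|_2=O(\eps).
\end{equation}
Now let $\eps$ tend to zero sufficiently slowly with $n$. The difference in \eqref{first} is then $o_p(1)$ under $\theta_n$, and by contiguity also under $\tht$. Together with \eqref{second} this proves \eqref{lin}.

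\emph{Step 4: conclusion.} With probability arbitrarily close to one, $\tilde\theta$ is one of a bounded number of grid points within $O(n^{-1/2})$ of $\tht$. So \eqref{lin} holds at $\tilde\theta$ and at each $\tilde\theta+e_j/\sqrt n$. It follows that $\hat J\topr J$ and
\begin{equation}\label{rep}
\sqrt n(\hat\theta-\tht)=J^{-1}S_n^\star r+o_p(1).
\end{equation}
Finally, $S_n^\star r\tod\mN(0,J)$ by the central limit theorem.
\end{proof}

Assumption 3 holds whenever $V$ is nonsingular, $\tau>0$ and $h>0$. Indeed, if $v^\top Jv=0$, then $v^\top s=a+b$ almost everywhere for $\mu$. Since $s=0$ on simulated points, $b$ is constant. Then $v^\top s$ is a function of $x$, so it is zero.

Next we compare $J^{-1}$ with the matrix \eqref{mcml}, which we call $\Sigma$. Let there be one label, $0<\tau<\infty$, and let $W$ be finite. For bounded $b$ we have $\Ex_P(sb)=\Ex_h(\bar\phi b)$. Hence for $v,w\in\Rl^d$
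\[
w^\top v=\Ex_P\big[w^\top V^{-1}s\,(v^\top s-b)\big]+\Ex_h\big[w^\top V^{-1}\bar\phi\,b\big].
\]
Recall that $\Ex_P(s|X)=0$ and $\Ex_h\bar\phi=0$. The Cauchy--Schwarz inequality and minimization over $b$ give $(w^\top v)^2\le(w^\top\Sigma w)(v^\top Jv)$. Taking $v=J^{-1}w$ we get
\begin{equation}\label{dom}
J^{-1}\le V^{-1}(V+W/\tau)V^{-1}.
\end{equation}

Finally, consider an exponential family
\begin{equation}\label{exp}
f(y|x,\theta)=f_0(y|x)\exp\big(\theta^\top T(y,x)\big),\qquad f_0>0 .
\end{equation}
Assumption 1 holds if all $C(x,\cdot)$ are finite on a neighbourhood of the closure of $U$. We show that assumptions 1--3 then provide a preliminary estimator. Form disjoint pairs of points, of two kinds: pairs of two observations and, if $\tau>0$, equally many pairs of an observation and a simulation. The number $k$ of pairs of each kind can be taken of order $n$. Let $\tilde\theta$ maximize the sum of $\log(1-\alpha_\theta)$ over these pairs. This is a concave logistic log-likelihood.

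Its increments equal the log-likelihood ratio of the pairs minus that of the same pairs with the order of responses forgotten. Differentiability in quadratic mean passes to any statistic, the new score being the conditional expectation of the old one \cite{LY}. So the increment from $\tht$ to $\tht+u/\sqrt k$ has the form
\[
u^\top\Delta_k-\tfrac12u^\top\Gamma u+o_p(1),\qquad\Delta_k=O_p(1),
\]
where $\Gamma$ is the sum of $\Ex\kappa_s\kappa_s^\top$ over the kinds of pairs used. If $v^\top\Gamma v=0$, then $v^\top s$ is additive by Step 1, and so $v^\top Jv=0$. Thus $\Gamma$ is nonsingular. Maximizers of concave functions with such an expansion equal $\Gamma^{-1}\Delta_k+o_p(1)$ \cite{HP}. Hence $\sqrt n(\tilde\theta-\tht)=O_p(1)$.

\section{Adaptive designs}

Let $\mH$ be any family of nonnegative functions with $0<\int h\,d\nu<\infty$. We write $\Ex_h$ and $\var_h$ for moments under the law proportional to $h\,d\nu$. A \emph{procedure} sees the data and then makes $m$ requests. In the $k$th request it chooses $h_k\in\mH$ and receives a fresh draw $Y^k$ from the law proportional to $h_k\,d\nu$. The choice may depend measurably on the data, the earlier draws and auxiliary randomness. At the end the procedure returns an estimate $\hat\theta$. There is no limit on computation.

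If $\nu$ were known, a procedure could ignore the simulations and compute the exact likelihood. We express the fact that $\nu$ is accessed only by simulation by letting it vary slightly. Let $\Ex_{u,b}$ refer to the parameter $\tht+u/\sqrt n$ and the dominating measure $e^{b/\sqrt n}\nu$, used both for the data and for the simulations. The functions $f$, the family $\mH$ and the law $g$ stay the same. Define the local risk
\[
\rho_n(c)=\sup_{|u|\le c,\ \|b\|_\infty\le c}\Ex_{u,b}\min\Big\{\big|\sqrt n(\hat\theta-\tht)-u\big|^2,\ 4c^2\Big\}.
\]
This setting covers MCML with one sample or with separate samples for the observations, adaptive importance sampling and noise-contrastive estimation. It does not describe methods which exploit the form of $\nu$, such as numerical quadrature.

A \emph{finite design} has finitely many labels, each corresponding to a member of $\mH$. We define $R$ as the supremum in \eqref{R}.

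\begin{thm}\label{minimax}
Let $m/n\to\tau\in(0,\infty)$. Suppose that assumptions 1 and 2 of Theorem \ref{fixed} hold and that $J_Q$ is nonsingular for some finite design. Then
\begin{enumerate}
\item[(a)] every sequence of procedures satisfies $\lim_{c\to\infty}\liminf_n\rho_n(c)\ge R$,
\item[(b)] $R=\inf_Q\tr J_Q^{-1}$, where $Q$ runs over finite designs with nonsingular $J_Q$,
\item[(c)] for such a design and under assumption 4 of Theorem \ref{fixed}, the swap estimator satisfies $\limsup_n\rho_n(c)\le\tr J_Q^{-1}$ for every $c$.
\end{enumerate}
\end{thm}

Let us note two consequences. First, the variance under a mixture is at least the average of the variances. So if $\mH$ is closed under mixtures, designs with one label suffice in (b). In that case instrumental distributions tailored to individual covariates give no gain over one common sample of the same total size.

Second, if $\Ex_P(s|Y)=0$, then $J=V$ even for $m=0$. Otherwise take $A=V^{-1}$ and $B=\eps B_0$ in \eqref{R}, where $\Ex_P(B_0^\top As)>0$ and $\eps$ is small. This gives $R>\tr V^{-1}$ for every $\mH$ and every finite $\tau$. Thus the accuracy of exact maximum likelihood requires either no simulations at all or $m/n\to\infty$. By Theorem \ref{fixed}, the latter is enough for every positive $h$.

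\begin{proof}[Proof of Theorem \ref{minimax}]
Put
\[
I_\theta(A,B)=\Ex_\theta\var(As_\theta-B|X)+\tau\sup_{h\in\mH}\var_hB .
\]
For fixed $A$ and bounded $B$, this is continuous in $\theta$ by $L^2$-continuity. Let $\Pi\varphi=\varphi-\Ex(\varphi|X)$, computed at $\tht$ and $\nu$.

(a) We use the argument of the van Trees inequality \cite{GL}. Fix $A$, $B$ and $\eps>0$. Let $w\in\Rl^d$ have a smooth, compactly supported prior density $\lambda$ with $\int|\nabla\lambda|^2/\lambda\le\eps$. Such a density is obtained by dilating the square of a smooth bump function. Set $u=A^\top w$, $b=-w^\top B$ and $\theta=\tht+u/\sqrt n$. Take $c$ so large that $|u|\le c$ and $\|b\|_\infty\le c$ on the support of $\lambda$.

The rules for choosing $h_k$ do not depend on $w$. So the likelihood ratio $\ell_w$ of the whole record with respect to $w=0$ is the product of the $n$ ratios for the data and of the factors
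\[
e^{b(Y^k)/\sqrt n}\big/\Ex_{h_k}e^{b/\sqrt n},\qquad k=1,\ldots,m.
\]
By assumption 1 it is positive and continuously differentiable in $w$, and
\begin{align*}
\sqrt n\,\nabla_w\log\ell_w={}&\sum_{i=1}^n\big[(As_\theta-B)(Z_i)-\Ex_w(As_\theta-B|X_i)\big]\\
&-\sum_{k=1}^m\big[B(Y^k)-\Ex_w(B(Y^k)|\text{past})\big].
\end{align*}
The summands are martingale differences. Changing $\nu$ multiplies each conditional density, and hence each conditional variance, by at most $e^{2c/\sqrt n}$. Therefore
\[
\Ex_w|\nabla_w\log\ell_w|^2\le I_{\tht}(A,B)+o(1)
\]
uniformly on the support of $\lambda$.

Let $\hat u=[\sqrt n(\hat\theta-\tht)]_c$. Then $|\hat u-u|^2$ does not exceed the loss in the definition of $\rho_n(c)$. Put $D=\nabla_w\log(\ell_w\lambda(w))$. Under the joint law of $w$ and the record, integration by parts in $w$ gives $\Ex(\hat u-A^\top w)^\top D=\tr A$. Hence
\[
\rho_n(c)\ge\Ex|\hat u-u|^2\ge2\,\Ex(\hat u-u)^\top D-\Ex|D|^2\ge2\tr A-I_{\tht}(A,B)-\eps-o(1).
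\]
This proves (a).

(b) For a design $Q$ which uses $h_j$ with probability $q_j$, put
\[
F(A,B;q)=2\tr A-\|As-\Pi B\|_P^2-\tau\sum_jq_j\var_{h_j}B .
\]
By \eqref{J}, $\sup_BF=2\tr A-\tr AJ_QA^\top$. The supremum of this over $A$ is $\tr J_Q^{-1}$, understood as $\infty$ if $J_Q$ is singular. Thus $R\le R':=\inf_Q\tr J_Q^{-1}$.

To prove the converse, fix $R''<R'$ and a finite design $Q_0$ with nonsingular $J_{Q_0}$. Let $\mH_0\subset\mH$ be finite and contain the functions used by $Q_0$. The function $F$ is concave in $(A,B)$ and affine in $q$, and the simplex of weights on $\mH_0$ is compact. So $\min_q\sup_{A,B}F=\sup_{A,B}\min_qF$ by the minimax theorem \cite{Fan}. Consequently there are pairs $(A,B)$ with
\begin{equation}\label{fin}
2\tr A-\|As-\Pi B\|_P^2-\tau\var_hB\ge R''\qquad\text{for all }h\in\mH_0 .
\end{equation}

Let $\mathcal K(\mH_0)$ be the closure of the set of the corresponding points $(A,\Pi B)$ in $\Rl^{d\times d}\times L^2(P)^d$. It is convex. It is also bounded: \eqref{fin} implies $2\tr A-\tr AJ_{Q_0}A^\top\ge R''$, which bounds $A$, and then \eqref{fin} bounds $\Pi B$. So the sets $\mathcal K(\mH_0)$ are nonempty and weakly compact, and they decrease as $\mH_0$ grows. Hence they have a common point $(A,\xi)$.

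We have $\Pi\xi=\xi$. Step 1 of the previous proof, with $\tau=0$, shows that additive functions form a closed subspace of $L^2(P)$. So $\xi=a(x)+B(y)$ for some measurable $a$ and $B$, possibly unbounded. Fix $h\in\mH$. There are pairs $(A_k,B_k)$ satisfying the inequality in \eqref{fin} for this $h$, such that $A_k\to A$ and $\Pi B_k\to\xi$ in $L^2(P)$ and almost everywhere. Since $P$ is equivalent to $g\otimes\nu$, we get
\[
B_k(y)-B_k(y')\to B(y)-B(y')\qquad\text{for $\nu\otimes\nu$-almost all }(y,y').
\]
Recall that $\var_hB=\frac12\Ex|B(Y)-B(Y')|^2$ for independent $Y,Y'\sim h$. Fatou's lemma gives
\[
2\tr A-\|As-\xi\|_P^2-\tau\var_hB\ge R''.
\]
This holds for every $h\in\mH$, with the same $A$ and $B$. Finally, replace $B$ by $[B]_k$. This does not increase any $\var_hB$, and $\Pi[B]_k=\Pi([a]_k+[B]_k)\to\xi$ by \eqref{trunc}. Therefore $R\ge R''$.

(c) Consider any sequence of alternatives with $|u_n|\le c$ and $\|b_n\|_\infty\le c$. The likelihood ratio of $(u_n,b_n)$ with respect to $(u_n,0)$ is a product of $N=O(n)$ independent factors. Each has mean one and equals $1+O(n^{-1/2})$ uniformly. So the ratio has a bounded second moment. It follows that the alternatives are contiguous to $(0,0)$, and \eqref{rep} holds under them.

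Take a bounded $\varphi$ with $\|\varphi-r\|_\mu\le\eps$. Under the alternatives, $S_n^\star\varphi$ minus its mean is asymptotically normal with covariance $J+O(\eps)$. By \eqref{shift} and expansion of $e^{b_n/\sqrt n}$, its mean is
\[
\int\varphi\,(s^\top u_n+\Pi b_n)\,d\mu+o(1)=Ju_n+O(\eps)+o(1),
\]
because $r$ is orthogonal to the additive function $\Pi b_n$. Let $\eps$ tend to zero slowly and use contiguity for $S_n^\star(r-\varphi)$. We obtain $\sqrt n(\hat\theta-\tht)-u_n\tod\mN(0,J^{-1})$. The loss is bounded and continuous and the alternatives were arbitrary, so (c) follows.
\end{proof}

The nearly optimal designs in Theorem \ref{minimax}(b) depend on $\tht$, $g$ and $\nu$. We now show that one of them can be found using a negligible part of the data and simulations. We assume that $\mH$ is countable. This is no restriction, since $R$ does not change when $\mH$ is replaced by a subfamily whose laws are dense in total variation.

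\begin{thm}\label{driven}
Let $m/n\to\tau\in(0,\infty)$ and let $f$ have the form \eqref{exp}. Suppose that $\mH$ is countable and contains a positive function. For every $\eps>0$ there is a sequence of procedures, not depending on $\tht$, $g$ or $\nu$, such that
\[
\limsup_n\rho_n(c)\le R+\eps\qquad\text{for every }c,
\]
whenever assumptions 1 and 2 of Theorem \ref{fixed} hold and $V$ is nonsingular. Apart from two logistic regressions on $O(n)$ points, it uses $O(t)$ evaluations of $f$, $\nabla f$ and members of $\mH$, where $t$ is any prescribed sequence with $t/n\to\infty$.
\end{thm}

\begin{proof}
List the finite designs with rational weights as $Q_1,Q_2,\ldots$ Let $J_j(\theta)$ be the matrix \eqref{J} for $Q_j$, computed at $\theta$. Replacing weights $q$ by $q'\ge(1-\delta)q$ gives a matrix $J'\ge(1-\delta)J$. Hence $\inf_j\tr J_j^{-1}=R$ by Theorem \ref{minimax}(b).

Let $k=\lfloor n^{1/10}\rfloor$. From $k^2$ observations and $k^2$ draws using the positive member of $\mH$, compute the logistic estimator of Section 2. Call it $\check\theta$. Then $\check\theta-\tht=O_p(1/k)$.

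For each $j\le k$ form $k^2$ blocks, each consisting of $k$ new observations and $\lfloor\tau k\rfloor$ new draws from $Q_j$. In every block compute $\Psi_k(\check\theta)$, using $k^2$ steps of the chain. Let $\hat J_j$ be $k^{-1}I$ plus the average of $\Psi_k\Psi_k^\top\mathbf 1(|\Psi_k|\le\log k)$ over these blocks. All this uses $o(n)$ observations, simulations and steps.

Suppose for a moment that the data in a block come from $P_\theta$. Then
\[
v^\top\Psi_k(\theta)=MS_k(v^\top s_\theta-\eta)
\]
for every bounded additive $\eta$. So \eqref{chain} and \eqref{norm} give
\begin{equation}\label{cons}
\Ex_\theta\Psi_k(\theta)\Psi_k(\theta)^\top\le J_j(\theta)\qquad\text{for all }j\text{ and }k .
\end{equation}
The total variation distance between $P_{\check\theta}^k$ and $P^k$ is $O_p(k^{-1/2})$, by differentiability in quadratic mean. Given $\check\theta$, the sum over $j\le k$ of the variances of the entries of $\hat J_j$ is $O(k^{-1}\log^4k)$. These two facts and \eqref{cons} yield
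\begin{equation}\label{unif}
\hat J_j\le J_j(\check\theta)+o_p(1)\,I\qquad\text{uniformly in }j\le k .
\end{equation}
Hence for fixed $A$ and $B$
\[
\hat R:=\min_{j\le k}\tr\hat J_j^{-1}\ge\min_{j\le k}\big(2\tr A-\tr A\hat J_jA^\top\big)\ge2\tr A-I_{\check\theta}(A,B)-o_p(1).
\]
Since $I_\theta$ is continuous, $\hat R\ge R-o_p(1)$.

Now fix $j$. By \eqref{lin}, $\Psi_k(\theta_k)\tod\mN(0,J_j)$ whenever $\sqrt k(\theta_k-\tht)\to0$; the proof of \eqref{lin} did not use nonsingularity. Fatou's lemma and the variance bound give $v^\top\hat J_jv\ge v^\top J_jv-o_p(1)$. On the other hand, $v^\top J_j(\theta)v$ is an infimum of continuous functions of $\theta$, so it is upper semicontinuous. With \eqref{unif} this shows that $\hat J_j\topr J_j$. Consequently $\hat R\topr R$.

Let $\hat\jmath$ be the smallest $j$ with $\tr\hat J_j^{-1}\le\hat R+\eps$. Choose $j_0$ with $\tr J_{j_0}^{-1}<R+\eps$. With probability tending to one, $\hat\jmath$ belongs to the finite set
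\[
\{j\le j_0:\ \tr J_j^{-1}\le R+\eps\}.
\]
The same holds under local alternatives, by the contiguity argument in the proof of Theorem \ref{minimax}(c). Spend the remaining simulations on $Q_{\hat\jmath}$. Compute the swap estimator from them and the remaining data, with the logistic preliminary estimator. The remaining data are independent of $\hat\jmath$, so Theorem \ref{minimax}(c), applied to each of the finitely many designs, completes the proof.
\end{proof}

\section{Model without covariates}

Let $f(y|\theta)=\exp(\theta^\top T(y))$. Assume that $\Theta=\{\theta:C(\theta)<\infty\}$ is open and nonempty and that $V(\theta)$ is nonsingular. Suppose that we can simulate only from the model, so that $\mH=\{f(\cdot|\psi):\psi\in\Theta\}$. Let $J_\psi$ be the matrix \eqref{J} for the single instrumental distribution $p(\cdot|\psi)$.

\begin{thm}\label{gauss}
Let $0<\tau<\infty$. The choice $\psi=\tht$ gives the risk $(1+1/\tau)\tr V^{-1}$.
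\begin{enumerate}
\item[(a)] If $T(Y)$ is Gaussian, this risk equals $R$ for every $\tht$.
\item[(b)] Otherwise, for Lebesgue almost every $\tht\in\Theta$, there is $\psi\in\Theta$ with $\tr J_\psi^{-1}<(1+1/\tau)\tr V^{-1}$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $p=p(\cdot|\tht)$ and $h=p(\cdot|\psi)$. Express both variances in \eqref{J} as minima over centring constants and minimize pointwise in $b$. This gives $v^\top J_\psi v=\min_a\int(v^\top s-a)^2\omega_\psi\,d\nu$, where $\omega_\psi=\tau ph/(p+\tau h)$. Thus
\[
J_\psi=\int ss^\top\omega_\psi\,d\nu-\frac{\int s\,\omega_\psi\,d\nu\,\int s^\top\omega_\psi\,d\nu}{\int\omega_\psi\,d\nu}.
\]
For $\psi=\tht$ this equals $\tau V/(1+\tau)$, which proves the first claim.

Suppose that $V(\psi)\le V_0$ for all $\psi$. In \eqref{R} take $A=V^{-1}+V_0^{-1}/\tau$ and $B=[V_0^{-1}s/\tau]_k$, and let $k\to\infty$. We get
\begin{equation}\label{V0}
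R\ge\tr V^{-1}+\tau^{-1}\tr V_0^{-1}.
\end{equation}
In the Gaussian case $V(\psi)$ is constant, and (a) follows.

To prove (b), note that
\[
\nabla_\psi\omega_\psi=p\,\frac{\tau ph}{(p+\tau h)^2}\,(T-\Ex_\psi T)
\]
has norm at most $p\,|T-\Ex_\psi T|/4$. So we may differentiate under the integrals. At $\psi=\tht$ we have $\int s\,\omega_\psi\,d\nu=0$, and therefore
\[
\frac{\partial J_\psi}{\partial\psi_j}=\frac\tau{(1+\tau)^2}\,\Ex_P(ss^\top s_j)=\frac\tau{(1+\tau)^2}\,\frac{\partial V}{\partial\theta_j}(\tht).
\]
It follows that
\begin{equation}\label{grad}
\nabla_\psi\tr J_\psi^{-1}\big|_{\psi=\tht}=\tau^{-1}\,\nabla_\theta\tr V(\theta)^{-1}\big|_{\theta=\tht}.
\end{equation}
A better $\psi$ exists whenever this gradient is nonzero. The function $\tr V(\theta)^{-1}$ is real analytic on the convex set $\Theta$. So either its gradient is nonzero almost everywhere, or the function is constant.

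Suppose that it is constant. Let $\Lambda$ be the Legendre transform of $\log C$. By \cite[Theorem 26.5]{Rock}, $\nabla\log C$ maps $\Theta$ bijectively onto the interior $\mathcal M$ of the domain of $\Lambda$, its inverse is $\nabla\Lambda$, and $|\nabla\Lambda|\to\infty$ at every boundary point of $\mathcal M$. The Hessian of $\Lambda$ at $\nabla\log C(\theta)$ is $V(\theta)^{-1}$. It is positive definite with constant trace, so it is bounded. Hence $\nabla\Lambda$ is Lipschitz on the convex set $\mathcal M$, which forces $\mathcal M=\Rl^d$. Since the Laplacian of $\Lambda$ is constant, its second derivatives are bounded harmonic functions on $\Rl^d$. By Liouville's theorem they are constant. Thus $\log C$ is quadratic and $T(Y)$ is Gaussian.
\end{proof}

Formula \eqref{grad} says that one should move from $\tht$ towards parameter values which are easier to estimate. For the Bernoulli family we have $V(\psi)\le V(0)=1/4$, so \eqref{V0} gives $R\ge V^{-1}+4/\tau$. This is the variance obtained in \cite{MNPR} for MCML with $\psi=0$, and by \eqref{dom} it equals $R$. The choice found there is therefore optimal among all adaptive simulation schemes and all estimators.

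\end{document}
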